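# Critical Temperatures in Exploratory LQG Mean Field Teams with a Public Average Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ cooperating agents in $K$ sub-populations, with discrete-time, finite-horizon LQG dynamics and entropy-regularized costs. Each agent observes its own state and the exact average of past actions. The dynamics are coupled only through that average, and the local feedback gains have full row rank. We find the limit of the optimal social cost in excess of full information, over all nonlinear and asymmetric policies, as $N\to\infty$ and the temperature $\lambda\to0$. Agents can pass hidden population averages through the fine structure of the average action, at a minimal price of $\frac12\lambda\ln N$ per agent for each real number. Hence the Gaussian mean field policy is optimal up to $o(1)$ in total cost exactly when $\lim\lambda N\ln N$ is at least a constant given by a finite-dimensional problem. Under an unobserved common noise whose size $\sigma$ vanishes more slowly than every power of $N$, the price is paid per round and the transition is on the scale $\sigma^2/\ln N$. Consequently, for small fixed $\sigma$, the large-population and zero-temperature limits of the per-capita cost do not commute whenever the hidden information has value.

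*Key words:* LQG mean field teams; entropy regularization; signaling; entropy power inequality.

## 1 Introduction

Mean field theory replaces a large population by its averages, both in games [9, 12] and in cooperative problems [10]. Its premise is that one agent is negligible and that an average reveals only macroscopic quantities. In LQG teams, linear laws are optimal when the mean state of every sub-population is shared [2]. When each agent's information is generated by its own noise, the problem is also well understood [20, 21], and under convexity the loss relative to full information is $O(1/N)$ per agent [11].

Often the public quantity is instead the average *action*, such as the order flow in a market or the load on a grid. The information structure is then nonclassical, since an action is also a signal. Linear laws can fail to be optimal in such problems [23], and the question of when they do remains active even for two controllers [15]. When individual actions are shared, an agent can write arbitrary data into their low-order digits at almost no cost [4, 19].

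Entropy regularization models exploration by rewarding random actions [8, 22]. Firoozi and Jaimungal [7] solve the resulting LQG mean field game with $K$ sub-populations and local information. Their optimal distributions are Gaussians centered at the classical controls, and the classical solution is recovered at zero temperature. Nash error bounds of order $1/N$ for a related model are given in [13].

In this paper we ask whether these two conclusions survive when the average of the sampled actions is observed. Low-order digits now cost entropy, and each agent's randomness can erase the digits of all the others. We treat the cooperative problem in discrete time, with no average state in the dynamics and with a rank condition on the feedback gains. We prove the following.

(i) Without common noise, the optimal excess cost converges to the value of a Gaussian estimation problem in which additional scalar observations are bought for $\frac12\lambda\ln N$ per agent each (Theorem 5).

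(ii) With a weak hidden common noise, the same payment buys all past information about that noise (Theorem 7).

(iii) These limits identify the critical temperature for the Gaussian policy (Corollary 8). They also show that the limits $N\to\infty$ and $\lambda\to0$ need not commute (Corollary 9).

The closest works are [4, 19], where communication is free, and [7], where it is absent. Our codes use the idea of computing a sum over an additive channel [17]. The main contribution is the matching lower bound over all policies. For (i) it rests on an inequality that is, to our knowledge, new: if a sum of $\ell$ independent vectors is informative about $r$ directions of another sum, then its entropy has grown by about $\frac r2\ln\ell$ or more, whatever its own dimension (Theorem 4). The proof uses the variance-drop lemma of [3, 16]. A similar relation between rank and the exponent $r/2$ appears in inverse Littlewood–Offord theory [18].

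Section 2 presents the model and the limiting problems. Section 3 constructs the policies, and Section 4 proves their asymptotic optimality. Section 5 compares the Gaussian, exploratory and classical solutions. Section 6 concludes.

## 2 Overview: Exploratory LQG Mean Field Teams

We write $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. Constants $C$ do not depend on $N$. We use the Donsker–Varadhan inequality $\mathrm{KL}(P\|Q)\ge \mathbb E_Pf-\ln\mathbb E_Qe^f$.

### 2.1 Finite Populations

The agents are divided into sets $\mathcal I_1,\dots,\mathcal I_K$ of sizes $N_k=\pi_kN$, and act at times $t=0,\dots,T$, where $T\ge1$. For $i\in\mathcal I_k$,

$$
x^i_0=D_kz^i_0,\qquad x^i_{t+1}=A_kx^i_t+B_ku^i_t+H_ku^{(N)}_t+D_kz^i_{t+1},\qquad z^i_t=w^i_t+\sigma\pi_k^{-1/2}\theta^k_t. \tag{1}
$$

Here $x^i_t\in\mathbb R^n$, $u^i_t\in\mathbb R^m$ and $\sigma\ge0$. The superscript $(N)$ denotes a population average. We write $\bar x^k_t$ for the average over $\mathcal I_k$ and $\bar x_t$ for the stacked vector of these averages, and similarly for other variables.

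**Assumption 1.** The vectors $w^i_t$ and $\theta^k_t$ are independent and $\mathcal N(0,I_n)$. The $\pi_k$ are fixed positive rationals, and $N$ runs over the multiples of a common denominator $N_0$.

*Admissible Control Set.* At time $t$, agent $i$ knows $(x^i_{\le t},u^i_{<t},u^{(N)}_{<t})$. It selects a density $\Phi^i_t$ on $\mathbb R^m$ as a measurable function of these data, and samples $u^i_t$ from it independently of the other agents. We require $\mathbb E|u^i_t|^2+\mathbb E|h(\Phi^i_t)|<\infty$. Different agents may use different rules.

The agents jointly minimize

$$
J=\sum_{k}\sum_{i\in\mathcal I_k}\sum_{t=0}^T\mathbb E\Big[\tfrac12\|x^i_{t+1}-\psi_kx^{(N)}_{t+1}\|^2_{Q_k}+\tfrac12\|u^i_t\|^2_{R_k}-\lambda_kh(\Phi^i_t)\Big], \tag{2}
$$

with temperatures $\lambda_k>0$. Put $\lambda=\sum_k\pi_k\lambda_k$, and $\lambda^i=\lambda_k$ for $i\in\mathcal I_k$.

**Assumption 2.** $R_k>0$, $Q_k\ge0$, and $D_k$ is invertible.

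In particular, agent $i$ knows $z^i_{\le t}$ at time $t$.

### 2.2 The Full-Information Benchmark

For data $(A,B,Q,R)$, set $\Pi_{T+1}=0$ and

$$
M_t=R+B^\top(Q+\Pi_{t+1})B,\quad G_t=M_t^{-1}B^\top(Q+\Pi_{t+1})A,\quad \Pi_t=A^\top(Q+\Pi_{t+1})A-G_t^\top M_tG_t .
$$

The data $(A_k,B_k,Q_k,R_k)$ give $M^k_t$ and $G^k_t$. Let $\hat A,\hat B,\hat G_t,\hat D$ be block diagonal with blocks $A_k,B_k,G^k_t,\pi_k^{-1/2}D_k$. Let $\hat H$ and $\hat\psi$ stack the $H_k$ and $\psi_k$ vertically, and let $\bar\pi=[\pi_1I,\dots,\pi_KI]$. The data

$$
\big(\hat A,\ \hat B+\hat H\bar\pi,\ (I-\hat\psi\bar\pi)^\top\mathrm{diag}(\pi_kQ_k)(I-\hat\psi\bar\pi),\ \mathrm{diag}(\pi_kR_k)\big)
$$

give $\bar M_t$ and $\bar G_t$. Put $L_t=\bar G_t-\hat G_t$ and $C_t=\bar\pi\hat G_t$.

**Assumption 3.** $G^k_t$ has rank $m$ for all $k$ and all $t<T$.

This holds, for example, if $A_k$ is invertible, $B_k$ is injective and $Q_k>0$. It excludes unused action directions, which could serve as free channels.

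Let $s=N^{-1/2}$ if $\sigma=0$, and $s=\sigma$ otherwise. Set $\tau_N=\lambda\ln N/s^2$. Let $\mu^i_t$ be the mean of $\Phi^i_t$, and define

$$
e^i_t=\mu^i_t+G^k_tx^i_t,\qquad \nu^i_t=u^i_t-\mu^i_t,
$$
$$
X_t=\bar x_t/s,\quad Y_t=u^{(N)}_t/s,\quad a_t=\bar e_t/s,\quad \xi_t=\bar\nu_t/s,\quad \zeta^k_t=\sqrt{\pi_k}\,\bar z^k_t/s .
$$

Let $M^{k,N}_t=(1-N_k^{-1})M^k_t+NN_k^{-2}\bar M^{kk}_t$, where $\bar M^{kk}_t$ is the $k$th diagonal block of $\bar M_t$. Finally, put

$$
\delta^i_t=\mathrm{KL}\big(\Phi^i_t\,\big\|\,\mathcal N(\mu^i_t,\lambda_k(M^{k,N}_t)^{-1})\big),\qquad \delta^i=\sum_t\mathbb E\delta^i_t,\qquad \bar\delta=\frac1{N\lambda}\sum_i\lambda^i\delta^i .
$$

**Lemma 1 (Excess Cost).** *Let $J^\circ$ be the optimal cost when every agent observes all states. Under Assumptions 1–2, every admissible policy satisfies*

$$
\mathcal E:=\frac{J-J^\circ}{Ns^2}=\sum_{t=0}^T\mathbb E\Big[\frac1{2Ns^2}\sum_{k}\sum_{i\in\mathcal I_k}\|e^i_t-\bar e^k_t\|^2_{M^k_t}+\frac12\|a_t+L_tX_t\|^2_{\bar M_t}\Big]+\tau_N\frac{\bar\delta}{\ln N}. \tag{3}
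$$

*Proof.* As in [2], split states and actions into sub-population means and deviations. This separates both (1) and the quadratic part of (2). Completing squares writes that part as a constant plus

$$
\tfrac12\sum_t\mathbb E\Big[\sum_{k}\sum_{i\in\mathcal I_k}\|u^i_t-\bar u^k_t+G^k_t(x^i_t-\bar x^k_t)\|^2_{M^k_t}+N\|\bar u_t+\bar G_t\bar x_t\|^2_{\bar M_t}\Big].
$$

The $t$th term has Hessian $M^{k,N}_t$ in $u^i_t$. By independent sampling, we may replace each $u^i_t$ in it by $\mu^i_t$ and add $\frac12\mathrm{tr}(M^{k,N}_t\mathrm{Cov}\,\Phi^i_t)$. This trace term minus $\lambda_kh(\Phi^i_t)$ equals

$$
\lambda_k\delta^i_t-\tfrac{\lambda_k}2\ln\det\big(2\pi\lambda_k(M^{k,N}_t)^{-1}\big).
$$

Thus (3) holds with some constant in place of $J^\circ$. With full information all the nonnegative terms on the right can be made zero, so the constant is $J^\circ$. $\square$

We write $\mathcal E^*$ for the infimum of $\mathcal E$ over admissible policies.

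### 2.3 Infinite Populations

Averaging (1) gives $X_0=\hat D\zeta_0$ and

$$
X_{t+1}=(\hat A-\hat B\hat G_t)X_t+\hat B(a_t+\xi_t)+\hat HY_t+\hat D\zeta_{t+1},\qquad Y_t=-C_tX_t+\bar\pi(a_t+\xi_t). \tag{4}
$$

Let $\zeta=(\zeta_0,\dots,\zeta_T)\in\mathbb R^d$, with $d=nK(T+1)$, and stack $\theta$ in the same way. Let $\Theta_t\zeta$ solve the first recursion when the terms in $a,\xi,Y$ are deleted.

Call a variable *public at time $t$* if it is a function of $Y_{<t}$. Given public $\hat a_t$, define public $X^p_t$ by $X^p_0=0$ and $X^p_{t+1}=(\hat A-\hat B\hat G_t)X^p_t+\hat B\hat a_t+\hat HY_t$. If all $a_t-\hat a_t$ and $\xi_t$ tend to zero in $L^2$, or in probability, then in the same sense

$$
X_t=X^p_t+\Theta_t\zeta+o(1),\qquad Y_t=\bar\pi\hat a_t-C_t(X^p_t+\Theta_t\zeta)+o(1). \tag{5}
$$

Let $W_t\subset\mathbb R^d$ be the coordinate subspace of $(\zeta_0,\dots,\zeta_t)$, with $W_{-1}=\{0\}$. Let $O_t\subset W_t$ be the row space of $C_t\Theta_t$. By (5), these are the directions that $Y_t$ reveals for free. Since $C_t\hat D$ has rank $m$, we have $\dim O_t=m$ and $O_t\cap W_{t-1}=\{0\}$.

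A *disclosure plan* is a sequence of subspaces $V=(V_0,\dots,V_T)$ such that

$$
V_0=\{0\},\qquad V_t+O_t\subset V_{t+1}\subset W_t\quad(0\le t<T).
$$

It discloses $r_t=\dim V_{t+1}-\dim V_t-m\ge0$ additional scalars at time $t$. With $P_V$ denoting orthogonal projection, put

$$
\Lambda_t=\tfrac12\Theta_t^\top L_t^\top\bar M_tL_t\Theta_t,\qquad v(V)=\sum_{t=0}^T\mathrm{tr}\big(\Lambda_t(I-P_{V_t})\big).
$$

The two limiting problems are

$$
\mathcal V(\tau)=\min_V\Big\{v(V)+\frac\tau2\sum_tr_t\Big\},\qquad \mathcal V^c(\tau)=\min_V\Big\{v(V)+\frac\tau2\,\#\{t:r_t>0\}\Big\}. \tag{6}
$$

The minima exist by compactness. Let $V^\circ$ be the plan with all $r_t=0$. Both functions are continuous and equal $v(V^\circ)$ for large $\tau$, which defines their value at $\tau=\infty$. At $\tau=0$ both are attained by $V_t=W_{t-1}$.

**Assumption 4.** As $N\to\infty$, we have $\max_k\lambda_k\to0$ and $\tau_N\to\tau\in[0,\infty]$. Moreover, one of the following holds.

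- *Regime I:* $\sigma=0$. Then $\mathcal E=J-J^\circ$ and $\tau_N=\lambda N\ln N$.
- *Regime II:* $0<\sigma\to0$, $\ln(1/\sigma)=o(\ln N)$, and all $\lambda_k$ equal $\lambda$.

In Regime I, $\zeta$ is standard Gaussian. In Regime II, $\zeta-\theta\to0$ in $L^2$.

## 3 Coded Control Distributions

**Theorem 2 (Achievability).** *Under Assumptions 1–4, $\limsup\mathcal E^*\le\mathcal V(\tau)$ in Regime I, and $\limsup\mathcal E^*\le\mathcal V^c(\tau)$ in Regime II.*

*Proof.* *Step 1: a modular channel.* Fix $r\ge1$, $\epsilon\in(0,1)$ and an integer $\Omega$. For $\mu\in\mathbb R^m$ and $\vartheta\in\mathbb R^r$, let $\Phi_{\mu,\vartheta}$ be the law $\mathcal N(\mu,\lambda_k(M^{k,N}_t)^{-1})$ conditioned on the event

$$
(\Omega u_1,\dots,\Omega^ru_1)\equiv\vartheta+\eta\pmod{\mathbb Z^r}\quad\text{for some }\eta\in[-\epsilon/2,\epsilon/2]^r,
$$

where $u_1$ is the first coordinate of $u$.

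Let $f$ be integrable on $\mathbb R^m$ and $\chi$ be Riemann integrable on $\mathbb R^r/\mathbb Z^r$. As $\Omega\to\infty$, uniformly in $\vartheta$,

$$
\int f(u)\,\chi\big((\Omega^ju_1-\vartheta_j)_{j\le r}\big)\,du\to\int f\int\chi .
$$

For characters this is the Riemann–Lebesgue lemma. The general case follows by bounding $\chi$ between trigonometric polynomials.

A shift of $\mu$ can be absorbed into $\vartheta$. For each $N$ we can therefore choose $\Omega$ so that, for all $(\mu,\vartheta)$, the event has probability at least $\epsilon^r/2$ and, under $\Phi_{\mu,\vartheta}$,

$$
|\mathbb Eu-\mu|\le1/N,\qquad \mathbb E|u-\mu|^2\le C\lambda_k,\qquad |\mathbb E\eta|\le\epsilon/N. \tag{7}
$$

An agent using this density has $\delta^i_t\le r\ln(1/\epsilon)+\ln2$, since centering the reference Gaussian at the true mean only lowers the divergence. If all agents use such densities, then $u^{(N)}_t$ reveals $\sum_i\vartheta^i+\sum_i\eta^i$ modulo $\mathbb Z^r$, and $\mathbb E|\sum_i\eta^i|^2\le CN\epsilon^2$.

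*Step 2: messages.* Fix an optimal plan in (6), taking $V^\circ$ if $\tau=\infty$. If $r_t=0$, the agents use the unconditioned Gaussian. Suppose $r_t>0$.

In Regime I, let the $r_t$ rows of $\Xi$ span a complement of $V_t+O_t$ in $V_{t+1}$. Then $\Xi\zeta/\ln N=\sum_i\vartheta^i$, where $\vartheta^i$ is linear in $z^i_{\le t}$. Use Step 1 with $r=r_t$ and $\epsilon=N^{-1/2}(\ln N)^{-2}$. Take the representative of the revealed vector in $[-\frac12,\frac12)^r$ and multiply it by $\ln N$.

Before reduction modulo $\mathbb Z^r$, the result is $\Xi\zeta+o(1)$ in $L^2$. Reduction changes it with vanishing probability and never increases its norm. So $\Xi\zeta$ is recovered in $L^2$, with $\delta^i_t\le(r_t/2+o(1))\ln N$.

In Regime II, select $\lceil\sigma^{-3}\rceil$ agents of each type. The averages of their noises, multiplied by $\sqrt{\pi_k}/\sigma$, estimate $\theta_{\le t}$ with mean square error $O(\sigma)$. Each selected agent rounds its contribution to $\sigma^4\iota^i$ with $\iota^i\in\mathbb Z^d$. The total rounding error is $O(\sigma)$. All other agents take $\iota^i=0$.

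Let $\beta=2\lceil\sigma^{-5}\rceil+1$, and use Step 1 with

$$
r=1,\qquad \vartheta^i=\sum_{j=1}^d\beta^{-j}\iota^i_j,\qquad \epsilon=\sigma\beta^{-d}N^{-1/2}.
$$

With probability tending to one, $|\sum_i\eta^i|<\beta^{-d}/2$ and each coordinate of $\sum_i\iota^i$ has modulus below $\beta/2$. Rounding and the balanced base-$\beta$ expansion then recover $\sum_i\iota^i$. Clipping the estimate at a slowly growing radius recovers $\theta_{\le t}$ in $L^2$. Here $\delta^i_t\le(\frac12+o(1))\ln N$.

*Step 3: controls.* Given a public estimate $\hat\zeta_t$, with $\hat\zeta_0=0$, agent $i\in\mathcal I_k$ uses the location

$$
\mu=-G^k_tx^i_t+s\hat a^k_t,\qquad \hat a_t=-L_t(X^p_t+\Theta_t\hat\zeta_t). \tag{8}
$$

By (7), relation (5) holds in $L^2$, so $C_t\Theta_t\zeta$ is recovered from $Y_t$. Together with Step 2, this gives inductively public estimates with $\hat\zeta_t-P_{V_t}\zeta\to0$ in $L^2$. In (3), the first term vanishes and the second sums to $v(V)+o(1)$. The last term is at most the penalty in (6) plus $o(1)$. $\square$

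For $V=V^\circ$ this construction gives a Gaussian distribution with the linear mean (8) and covariance $\lambda_k(M^{k,N}_t)^{-1}$. We call it the *Gaussian mean field policy*. It is the cooperative counterpart of the policy in [7], and its excess cost tends to $v(V^\circ)$.

## 4 Asymptotic Optimality

### 4.1 Preliminary Estimates

Write $Y=Y_{<T}$ and $\omega^i=(z^i_{\le T},u^i_{<T})$. For a deterministic $y$, let $\mathbb Q^i_y$ be the law of $\omega^i$ when $z^i$ is standard Gaussian and $y$ replaces $Y$ in the agent's dynamics and policy. Its density is

$$
q^i_y(\omega^i)=\gamma(z^i)\prod_{t<T}\Phi^i_t(u^i_t),
$$

where $\gamma$ denotes a standard Gaussian density.

**Lemma 3.** *Under Assumptions 1–4, consider policies with bounded $\mathcal E$.*

*(i) The second moments of $X_t,a_t,Y_t$ are bounded, and $\xi_t\to0$ in $L^2$. Moreover,*

$$
\tfrac1N\sum_i\mathbb E|e^i_t|^2\le Cs^2,\quad \mathbb E|\nu^i_t|^2\le C\lambda^i(1+\delta^i),\quad \tfrac1N\sum_i\mathbb E|\nu^i_t|^2\to0,\quad \tfrac1N\sum_i\mathbb E|u^i_t|^2\le C .
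$$

*(ii) If $\tau>0$, there is an agent $i_0$ such that*

$$
\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}\big((\omega^i)_{i\ne i_0}\mid Y\big)\,\Big\|\,\bigotimes_{i\ne i_0}\mathbb Q^i_Y\Big)\le C(\ln N+N\sigma^2). \tag{9}
$$

*Proof.* *Part (i).* Apply the Donsker–Varadhan inequality to $\|\nu^i_t\|^2_{M^{k,N}_t}/(4\lambda^i)$. This gives the bound on $\mathbb E|\nu^i_t|^2$. By (3), $\sum_i\lambda^i\delta^i\le CNs^2$, so the average of these second moments is $O(\lambda+s^2)$.

The $\nu^i_t$ are orthogonal and $Ns^2\ge1$ for large $N$, so $\xi_t\to0$. Now (3) and (4) bound $X_t,a_t,Y_t$ by induction. The first term of (3) then bounds the $e^i_t$, and (1) bounds the $u^i_t$.

*Part (ii).* In a type with the largest temperature, choose $i_0$ with the smallest $\delta^{i_0}$. Since $\tau>0$, we have $\delta^{i_0}\le Cs^2/\lambda\le C\ln N$ and $\ln(1/\lambda^{i_0})\le C\ln N$. The definition of $\delta^i_t$ gives

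$$
h(\Phi^i_t)\ge\tfrac m2\ln\lambda^i-\delta^i_t-C. \tag{10}
$$

Change variables from $u^{i_0}_{<T}$ to $Y$. The relative entropy of $((\omega^i)_{i\ne i_0},z^{i_0},Y)$ with respect to the density $\gamma(y)\gamma(z^{i_0})\prod_{i\ne i_0}q^i_y$ equals

$$
\mathrm{KL}(\mathrm{Law}(z)\|\gamma)+mT\ln(Ns)-\sum_{t<T}\mathbb Eh(\Phi^{i_0}_t)-\mathbb E\ln\gamma(Y),
$$

where $z$ collects the noises of all agents. By convexity, the first term is at most $dN\sigma^2/2$. The remaining terms are at most $C\ln N$. The chain rule gives (9). $\square$

### 4.2 An Entropy–Rank Inequality

For a matrix $\Gamma\ge0$ and $\alpha\in(0,1]$, put $\mathrm{rk}_\alpha\Gamma=\mathrm{tr}(\Gamma(\Gamma+\alpha I)^{-1})$. This is monotone in $\Gamma$, and increases to $\mathrm{rank}\,\Gamma$ as $\alpha\downarrow0$.

**Theorem 4 (Entropy–Rank Inequality).** *Let $(z_c,u_c)$, $c=1,\dots,\mathsf N$, be independent pairs. Suppose that $z_c\in\mathbb R^d$ is centered, that $u_c\in\mathbb R^p$ has finite variance and finite entropy, and that $\kappa=1+\mathsf N^{-1}\sum_c\mathbb E|z_c|^6<\infty$. Let $Z_S$ and $U_S$ be the sums over $c\in S$. Averaging over all sets $S$ of size $\ell$, define*

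$$
\bar h(\ell)=\operatorname{avg}h(U_S),\qquad \Gamma(\ell)=\ell^{-1}\operatorname{avg}\mathrm{Cov}\big(\mathbb E[Z_S\mid U_S]\big).
$$

*Then, for $3\le\ell\le\mathsf N$ and $\alpha\in(0,1]$,*

$$
\bar h(\ell)-\bar h(1)\ge\tfrac12\,\mathrm{rk}_\alpha\Gamma(\ell)\,\ln\ell-C_d\,\kappa\,\alpha^{-3}\ln\ln\ell, \tag{11}
$$

*where $C_d$ depends only on $d$.*

*Proof.* Put $f_S=\mathbb E[Z_S\mid U_S]$. By independence, $\mathbb E[f_{S'}\mid U_S]=\mathbb E[Z_{S'}\mid U_S]$ for $S'\subset S$. The Jensen and Marcinkiewicz–Zygmund inequalities give $\operatorname{avg}\mathbb E|f_S|^6\le C\kappa|S|^3$. Also, $\bar h$ is nondecreasing.

*Step 1: $\Gamma$ is nonincreasing.* If $|S|=j\ge2$, then $(j-1)f_S=\mathbb E[\sum_{c\in S}f_{S\setminus c}\mid U_S]$. In the Hoeffding decomposition, each nonempty index set occurs in at most $j-1$ of these summands. Cauchy–Schwarz therefore gives the variance-drop inequality [3]

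$$
\mathrm{Cov}\sum_{c\in S}f_{S\setminus c}\le(j-1)\sum_{c\in S}\mathrm{Cov}f_{S\setminus c}.
$$

Averaging over $S$ yields $\Gamma(j)\le\Gamma(j-1)$.

*Step 2: adding one block.* Let $q\ge2$ and $qb\le\ell$. Let $S$ be the union of uniformly chosen disjoint sets $S_1,\dots,S_q$ of size $b$. For fixed sets, put

$$
F_j=f_{S_j}/\sqrt b,\qquad F=f_S/\sqrt{qb}=\mathbb E\Big[q^{-1/2}\sum_jF_j\,\Big|\,U_S\Big],
$$
$$
\mathsf A=(\Gamma(b)+\alpha I)^{-1},\qquad \chi_j=q^{-1/2}F^\top\mathsf AF_j .
$$

The difference $h(U_S)-h(U_{S\setminus S_j})$ is the mutual information of $U_{S_j}$ and $U_S$. We bound it by the Donsker–Varadhan inequality with the test function $\varphi(\chi_j)$, where $\varphi(x)=\ln(1+x+x^2/2)$, as in [6].

We have $\varphi'\le1$ everywhere and $\varphi'(x)\ge1-x^2/2$ for $x\ge0$. Hence $\varphi(x)\ge x-|x|^3/6$. Under the product of the marginal laws, $e^{\varphi(\chi_j)}$ has mean $1+\frac1{2q}\mathrm{tr}(\mathsf A\,\mathrm{Cov}F_j\,\mathsf A\,\mathrm{Cov}F)$. Summing over $j$, with $\tilde\Gamma=q^{-1}\sum_j\mathrm{Cov}F_j$, we obtain

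$$
\sum_j\big[h(U_S)-h(U_{S\setminus S_j})\big]\ge\mathrm{tr}(\mathsf A\,\mathrm{Cov}F)-\tfrac12\mathrm{tr}(\mathsf A\tilde\Gamma\mathsf A\,\mathrm{Cov}F)-\tfrac16\sum_j\mathbb E|\chi_j|^3 .
$$

Now average over the sets. The last term is at most $C\kappa\alpha^{-3}q^{-1/2}$ in modulus.

The graph joining disjoint $b$-subsets has eigenvalues $(-1)^j\binom{\mathsf N-b-j}{b-j}$, $0\le j\le b$, with $j=0$ corresponding to constants [14]. So the values of a function at $S_1$ and $S_2$ have correlation at most $b/(\mathsf N-b)\le2/q$. Consequently $\operatorname{avg}\|\tilde\Gamma-\Gamma(b)\|^2\le C\kappa/q$. By Cauchy–Schwarz, replacing $\tilde\Gamma$ with $\Gamma(b)$ costs at most $C\kappa\alpha^{-2}q^{-1/2}$.

Since $\mathsf A\Gamma(b)\mathsf A\le\mathsf A$, the two trace terms are then at least $\frac12\mathrm{tr}(\mathsf A\Gamma(qb))$. Step 1 gives

$$
q\big[\bar h(qb)-\bar h((q-1)b)\big]\ge\tfrac12\mathrm{rk}_\alpha\Gamma(\ell)-\alpha^{-1}\mathrm{tr}\big(\Gamma(b)-\Gamma(qb)\big)-C\kappa\alpha^{-3}q^{-1/2}. \tag{12}
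$$

*Step 3: summing over scales.* Let $q_0$ be the power of two in $[(\ln\ell)^2,2(\ln\ell)^2)$. For $2q_0b\le\ell$, divide (12) by $q$ and sum over $q_0<q\le2q_0$. This gives

$$
\bar h(2q_0b)-\bar h(q_0b)\ge\tfrac{\ln2}2\mathrm{rk}_\alpha\Gamma(\ell)-\alpha^{-1}\mathrm{tr}\big(\Gamma(b)-\Gamma(2q_0b)\big)-C\kappa\alpha^{-3}/\ln\ell .
$$

Sum over $b=1,2,4,\dots$ with $2q_0b\le\ell$. There are $\log_2\ell-O(\ln\ln\ell)$ terms. The traces telescope to at most $\log_2(2q_0)\,\mathrm{tr}\,\Gamma(1)\le C\kappa\ln\ln\ell$. This proves (11). $\square$

**Remark 1.** The entropy power inequality gives $\bar h(\ell)-\bar h(1)\ge\frac p2\ln\ell$. In (11), the dimension $p$ is replaced by the number of directions about which the sum is informative. This number can be much larger than $p$.

### 4.3 Independent Noises

**Theorem 5 (Price per Scalar).** *Under Assumptions 1–4 in Regime I, $\mathcal E^*\to\mathcal V(\tau)$.*

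*Proof.* By Theorem 2 it suffices to prove $\liminf\mathcal E\ge\mathcal V(\tau)$ for policies with bounded $\mathcal E$. We may pass to subsequences. Assume first that $\tau>0$.

*Step 1: cells and groups.* Divide the agents into $N_c=N/N_0$ cells, each with $\pi_kN_0$ agents of type $k$. For a cell $c$, put $u_c=\sum_{i\in c}u^i_{<T}\in\mathbb R^p$, where $p=mT$. Let $z_c\in\mathbb R^d$ have the blocks $(\pi_kN_0)^{-1/2}\sum_{i\in c\cap\mathcal I_k}z^i_t$. The $z_c$ are independent standard Gaussians, and $\zeta=N_c^{-1/2}\sum_cz_c$.

Set aside the cell of $i_0$; averages over cells below exclude it. From the other cells form, uniformly at random, as many disjoint *full groups* of size $\ell=\lfloor N_c/(\ln N_c)^2\rfloor$ as possible. All leftover cells form one more group. We argue for a fixed partition and then average over partitions. Let $\mathcal G_t$ be generated by the sums $U_{S,<t}$ of all groups $S$. Then $Y_{<t}$ is $\mathcal G_t$-measurable.

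*Step 2: reduction to estimation.* The joint density of $(z^i_{\le T},u^i_{<t})_i$ is a product whose $i$th factor depends only on agent $i$'s variables and on $Y_{<t}$. Take the group sums as coordinates. It follows that the groups are conditionally independent given $\mathcal G_t$. It also follows that $\mathbb E[Z_S\mid\mathcal G_t]$ is a function of $(Y_{<t},U_{S,<t})$.

By this independence and Lemma 3,

$$
\mathbb E\big|a_t-\mathbb E[a_t\mid\mathcal G_t]\big|^2\le\frac{C\ell}N\sum_i\mathbb E|e^i_t|^2\to0 .
$$

By (4), $a_t+L_tX_t$ is therefore $L_t\Theta_t\zeta$ plus a $\mathcal G_t$-measurable vector, up to $o(1)$ in $L^2$. Hence

$$
\tfrac12\mathbb E\|a_t+L_tX_t\|^2_{\bar M_t}\ge\mathbb E\,\mathrm{tr}\big(\Lambda_t\mathrm{Cov}(\zeta\mid\mathcal G_t)\big)-o(1),\qquad \mathrm{Cov}(\zeta\mid\mathcal G_t)=\frac1{N_c}\sum_S\mathrm{Cov}(Z_S\mid\mathcal G_t). \tag{13}
$$

*Step 3: passage to independent cells.* For a full group $S$, consider three laws of $Y$ together with the data $\omega^i$ of the group's members. In each, $Y$ has its true law.

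- $\mathbb P_S$ is the true joint law.
- Under $\mathbb Q_S$, the conditional law given $Y$ is $\bigotimes_i\mathbb Q^i_Y$.
- Under $\tilde{\mathbb P}_S$, the cells are independent given $Y$, and each has its true conditional law.

Relative entropy with respect to a product is superadditive, so (9) gives $\sum_S\mathrm{KL}(\mathbb P_S\|\mathbb Q_S)\le C\ln N$. The product of the marginals is the closest product law, so $\mathrm{KL}(\mathbb P_S\|\tilde{\mathbb P}_S)\le\mathrm{KL}(\mathbb P_S\|\mathbb Q_S)$. There are about $(\ln N)^2$ groups. By Pinsker's inequality, the total variation distances between the three laws tend to zero on average over $S$.

Under all three laws, $Z_S/\sqrt\ell$ has bounded fourth moments. Under the first two it is standard Gaussian. Under the third, its conditional mean given $Y$ is a conditional expectation of a standard Gaussian, and the remainder is a normalized sum of conditionally independent terms.

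It follows that the least mean square errors for estimating $Z_S/\sqrt\ell$ from $(Y,U_{S,<t})$ agree under the three laws, up to $o(1)$ on average. Indeed, clipping a scalar component at level $\rho$ changes its root mean square error by at most $C/\rho$. For the clipped variable, a total variation distance $\varepsilon$ changes the least mean square error by at most $4\rho^2\varepsilon$.

For each $y$, take independent pairs with the laws of $(z_c-\mathbb E[z_c\mid Y],u_c)$ given $Y=y$. Let $\Sigma(y)$ be the average covariance of their first components. Let $\Gamma_t(y)$ be the matrix $\Gamma(\ell)$ of Theorem 4 when we condition only on $U_{S,<t}$. Then

$$
0=\Gamma_0\le\Gamma_1\le\dots\le\Gamma_T\le\Sigma .
$$

The averaged error matrix under $\tilde{\mathbb P}_S$ is $\mathbb E[\Sigma(Y)-\Gamma_t(Y)]$.

Under $\mathbb Q_S$, the noises at times $t,\dots,T$ are independent of $(Y,U_{S,<t})$. For $t=0$ this gives $\mathbb E\Sigma\to I$. For general $t$ it then gives

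$$
\mathbb E\,v^\top\Gamma_tv\to0\qquad(v\perp W_{t-1}). \tag{14}
$$

The matrix $\mathbb E[\operatorname{avg}_cz_cz_c^\top\mid Y]$ tends to $I$ in $L^1$. It exceeds $\Sigma$ by a positive semidefinite matrix of mean $I-\mathbb E\Sigma$. Therefore $\Sigma\to I$ in $L^1$.

Since $\mathbb E[Z_S\mid\mathcal G_t]$ is an estimator based on $(Y,U_{S,<t})$, (13) now yields

$$
\tfrac12\mathbb E\|a_t+L_tX_t\|^2_{\bar M_t}\ge\mathbb E\,\mathrm{tr}\big(\Lambda_t(I-\Gamma_t)\big)-o(1). \tag{15}
$$

*Step 4: the free directions.* Substitute $u^i_t=-G^k_tx^i_t+e^i_t+\nu^i_t$ in (1). This gives

$$
u_{c,t}=-\sqrt{N_0}\,C_t\Theta_tz_c+(\text{a function of }Y)+\varepsilon_{c,t},
$$

where $\varepsilon_{c,t}$ is linear in the variables $e^i,\nu^i$ of the cell. By Lemma 3, $\operatorname{avg}_c\mathbb E|\varepsilon_{c,t}|^2\to0$. Under $\tilde{\mathbb P}_S$, conditional variances add. Thus $(Y,U_{S,t})$ estimates $C_t\Theta_tZ_S/\sqrt\ell$ with vanishing average error, and

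$$
\mathbb E\,v^\top(\Sigma-\Gamma_{t+1})v\to0\qquad(v\in O_t). \tag{16}
$$

*Step 5: the entropy budget.* Let $\mathsf K_c$ be the divergence in (9) restricted to the cell $c$, so that $\sum_c\mathsf K_c\le C\ln N$. Fix $i\in c$. Let $\mathcal D$ consist of $Y$ and the data of the other agents in $c$, and write $u^i=u^i_{<T}$. Then

$$
h(u_c\mid Y)\ge h(u^i\mid\mathcal D)=h(\omega^i\mid\mathcal D)-h(z^i\mid u^i,\mathcal D).
$$

By the chain rule and (10),

$$
h(\omega^i\mid\mathcal D)\ge-\mathbb E\ln q^i_Y(\omega^i)-\mathsf K_c\ge\tfrac p2\ln\lambda^i-\delta^i-\mathsf K_c-C .
$$

By (1), the vector $(G^k_tx^i_t)_{t<T}$ is $\mathsf G_kz^i$ plus a function of $(u^i,Y)$. The fixed matrix $\mathsf G_k$ is block triangular with diagonal blocks $G^k_tD_k$, so it has rank $p$. Thus $(u^i,Y)$ determines $\mathsf G_kz^i-(e^i_t+\nu^i_t)_{t<T}$.

Complete $\mathsf G_k$ to an invertible matrix and apply the Gaussian upper bound on entropy. With $E^i=\sum_t\mathbb E|e^i_t|^2$, Lemma 3 gives

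$$
h(z^i\mid u^i,\mathcal D)\le\tfrac p2\ln\big(E^i+\lambda^i(1+\delta^i)\big)+C .
$$

Combining the three displays,

$$
-h(u_c\mid Y)\le\delta^i+\tfrac p2\ln(1+\delta^i+E^i/\lambda^i)+\mathsf K_c+C .
$$

Average this over agents with weights proportional to $\lambda^i$. Every cell receives the same total weight. The weighted average of $\delta^i+E^i/\lambda^i$ is at most $C/(N\lambda)\le C\ln N$. By Jensen's inequality, the pairs of Step 3 satisfy

$$
-\mathbb E\bar h(1)\le\bar\delta+O(\ln\ln N).
$$

On the other hand, the Gaussian upper bound and Lemma 3 give $\mathbb E\bar h(\ell)\le\frac p2\ln\ell+C$. These estimates also show that the conditional entropies are finite for almost every $y$.

Apply Theorem 4 for each $y$ and integrate, noting that $\mathbb E\kappa\le C$ and $\ln\ell\sim\ln N$. For each fixed $\alpha$ we obtain

$$
\frac{\bar\delta}{\ln N}\ge\tfrac12\big(\mathbb E\,\mathrm{rk}_\alpha\Gamma_T-mT\big)-o(1). \tag{17}
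$$

*Step 6: conclusion.* The $\Gamma_t(Y)$ are uniformly integrable, so along a subsequence they converge jointly in law. The limits satisfy $0=\Gamma^*_0\le\dots\le\Gamma^*_T\le I$. By (14) and (16), their ranges $V_t$ form a disclosure plan almost surely. Also $\Gamma^*_t\le P_{V_t}$.

Fix $0\le\tau'<\tau$. In (3), replace $\tau_N$ by $\tau'$ and insert (15) and (17). Letting $N\to\infty$ and then $\alpha\downarrow0$ gives

$$
\liminf\mathcal E\ge\mathbb E\Big[v(V)+\frac{\tau'}2(\dim V_T-mT)\Big]\ge\mathcal V(\tau').
$$

Let $\tau'\uparrow\tau$.

If $\tau=0$, let $\mathcal G_t$ instead be generated by all noises and actions before time $t$. The agents are then conditionally independent, and the inequality in (13) holds with $\mathrm{Cov}(\zeta\mid\mathcal G_t)=I-P_{W_{t-1}}$. This gives the bound $\mathcal V(0)$. $\square$

### 4.4 Hidden Common Noise

In Regime II a small fraction of the agents holds almost all the information, so we must rule out every kind of fine structure in the sum. The next lemma does this. It uses a classical bound on characteristic functions of bounded densities; see [5].

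**Lemma 6.** *Fix $c\in(0,\frac12)$. For each $N$, let $(g_i,\varepsilon_i)$, $i\le N$, be independent pairs of centered vectors in $\mathbb R^m$. Suppose that:*

- *the $g_i$ are Gaussian, with $cI\le\mathrm{Cov}\,g_i\le c^{-1}I$ and fixed average covariance $\Sigma_0$;*
- *$N^{-1}\sum_i\mathbb E|\varepsilon_i|^2\to0$;*
- *for at least $cN$ indices, the law of $u_i=g_i+\varepsilon_i$ dominates a sub-probability density $p_i\le N^{1/2-c}$ of mass at least $c$.*

*Then $N^{-1/2}\sum_iu_i\to\mathcal N(0,\Sigma_0)$ in total variation.*

*Proof.* Keep at least $cN/2$ of the indices in the last condition, along which $\mathbb E|\varepsilon_i|^2\to0$ uniformly. Call them good. Let $\phi_i$ be the characteristic function of $u_i$, and let $u_i'$ be an independent copy of $u_i$.

There is a radius $\rho$ such that, for large $N$ and good $i$, the ball of radius $\rho$ has $p_i$-mass at least $c/2$, and

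$$
\mathbb E\big[(v\cdot(u_i-u_i'))^2;\ |u_i-u_i'|\le\rho\big]\ge c|v|^2 .
$$

Hence $|\phi_i(v)|\le e^{-c_1|v|^2}$ for $|v|\le1/\rho$, for some $c_1>0$.

Let $|v|>1/\rho$ and $a\in\mathbb R$. The points of the ball with $\mathrm{dist}(v\cdot u-a,2\pi\mathbb Z)<\epsilon$ have volume at most $C\epsilon$. For $\epsilon=cN^{c-1/2}/(4C)$, mass at least $c/4$ lies outside this set. Taking $a=\arg\phi_i(v)$ gives $|\phi_i(v)|\le1-c_1N^{2c-1}$, after decreasing $c_1$.

Reserve $j=\lceil\ln N\rceil$ good indices. Decompose the law of their sum according to the first index that uses its component $p_i$. Up to mass $(1-c)^j$, this law has a density bounded by $jN^{1/2}$. Discard the exceptional mass, convolve with the remaining laws, and rescale by $\sqrt N$. This gives a sub-probability density $f_N$.

Its Fourier transform converges pointwise to that of $\mathcal N(0,\Sigma_0)$. On $|v|\le\sqrt N/\rho$ it is dominated by $e^{-c_2|v|^2}$, with $c_2>0$. Outside that ball, Plancherel's theorem bounds its squared integral by $CjN^{(m+1)/2}e^{-c_2N^{2c}}\to0$. So $f_N$ converges to the Gaussian density in $L^2$, and hence in $L^1$ by Scheffé's lemma. $\square$

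**Theorem 7 (Price per Round).** *Under Assumptions 1–4 in Regime II, $\mathcal E^*\to\mathcal V^c(\tau)$.*

*Proof.* Again we need only the lower bound for policies with bounded $\mathcal E$. Let $\mathcal H_t$ be generated by all noises and actions before time $t$, and by the auxiliary variables constructed below at those times. Assume first that $\tau>0$.

*Step 1: averages are public.* Let $f^i$ be uniformly bounded functions of the agents' information at time $t$. The average of $\mathbb E_{\mathbb Q^i_y}f^i$ depends only on $y_{<t}$. Under the product law in (9), Hoeffding's inequality shows that a fixed deviation of the empirical average from this value has probability exponentially small in $N$. The divergence in (9) is $o(N)$, so the true probability of the deviation tends to zero.

Clipping the $e^i_t/\sigma$ at level $\rho$ changes $a_t$ by at most $C/\rho$ in $L^1$. Hence there are public $\hat a_t$ with $a_t-\hat a_t\to0$ in probability, and (5) holds in probability.

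*Step 2: coded rounds.* Fix a small $\eta>0$. Call agent $i$ *diffuse* at time $t$ if

$$
\delta^i_t\le(\tfrac12-2\eta)\ln N\quad\text{and}\quad|e^i_t|\le\sigma\ln N .
$$

By Step 1,  the fraction of diffuse agents is within $o(1)$ in $L^1$ of a public variable $\hat f_t$. Call a round $t<T$ *coded* if $\hat f_t\le\eta$. The expected fraction of agents violating the second condition vanishes by Lemma 3. Therefore

$$
\frac{\bar\delta}{\ln N}\ge(\tfrac12-2\eta)(1-\eta)\,\mathbb E\,\#\{\text{coded rounds}\}-o(1). \tag{18}
$$

*Step 3: the other rounds have no fine structure.* Condition on $(\mathcal H_t,\theta_t)$, so that the agents are independent. Outside an event of vanishing probability, an uncoded round has at least $\eta N/4$ agents that are diffuse with conditional probability at least $\eta/4$.

Let $g$ be the density of $\mathcal N(0,\lambda(M^{k,N}_t)^{-1})$. The positive part of $\ln(\Phi^i_t(u)/g(u-\mu^i_t))$ has $\Phi^i_t$-mean at most $\delta^i_t+1$. By Markov's inequality, for large $N$ a diffuse agent puts mass at least $\eta$ on the set

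$$
\{u:\Phi^i_t(u)\le N^{1/2-\eta}g(u-\mu^i_t)\}.
$$

The conditional density of $G^k_tx^i_t$ is bounded. For each of the $\eta N/4$ agents, the law of $u^i_t$ thus dominates a density of mass at least $\eta^2/4$, bounded by

$$
CN^{1/2-\eta}\int\sup_{|e|\le\sigma\ln N}g(u-e)\,du\le CN^{1/2-\eta}\big(1+\sigma\ln N/\sqrt\lambda\big)^m\le N^{1/2-\eta/2}.
$$

The last step uses $\sigma^2/\lambda\le C\ln N$.

Apply Lemma 6 with $g_i=-G^k_tD_kw^i_t$, and with $\varepsilon_i$ the centered version of $e^i_t+\nu^i_t$. The lemma holds for every array, so it applies in probability to conditional laws. On uncoded rounds, the conditional law of

$$
S_t=\sigma\sqrt N\,\big(Y_t-\mathbb E[Y_t\mid\mathcal H_t,\theta_t]\big)
$$

therefore converges in total variation, in probability, to a fixed Gaussian.

*Step 4: an exact linear observation.* Put $F(\vartheta)=\mathbb E[a_t\mid\mathcal H_t,\theta_t=\vartheta]-\mathbb E[a_t\mid\mathcal H_t]$. The parameter $\vartheta$ enters only as a shift of order $\sigma$ in the Gaussian law of $z^i_t$. Differentiating that density and using Cauchy–Schwarz with Lemma 3 gives

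$$
\mathbb E|\nabla^jF(\theta_t)|^2\le C_j\sigma^2\qquad(j\ge1). \tag{19}
$$

The Gaussian Poincaré inequality extends (19) to $j=0$. By Sobolev embedding, $F\to0$ in $C^1$ on every ball, in probability.

We construct $\theta'_t$ inductively with three properties. It is standard Gaussian and independent of $\mathcal H_t$. It satisfies $\theta'_t-\theta_t\to0$ in probability. Finally, on uncoded rounds and outside an event of vanishing probability,

$$
Y_t=Y^*_t(\theta'_{\le t}):=\bar\pi\hat a_t-C_t(X^p_t+\Theta_t\theta'). \tag{20}
$$

On coded rounds, and at time $T$, take $\theta'_t=\theta_t$. Otherwise let $\Psi$ be a right inverse of $C_t\hat D$, and set

$$
\theta^\sharp=\theta_t+\Psi\big(Y^*_t(\theta'_{<t},\theta_t)-Y_t\big).
$$

Then $Y^*_t(\theta'_{<t},\theta^\sharp)=Y_t$, and $\theta^\sharp-\theta_t\to0$ by (5). By (4),

$$
\theta^\sharp=\theta_t-\Psi\bar\pi F(\theta_t)-\Psi S_t/(\sigma\sqrt N)+b_t,
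$$

with $b_t$ measurable with respect to $\mathcal H_t$. The other corrections vanish in probability, so $b_t$ does too.

By Step 3, we may replace $S_t$ by an independent Gaussian at a vanishing cost in total variation. A map tending to the identity in $C^1$ on balls sends the standard Gaussian to a law close to it in total variation, by change of variables. Small independent shifts preserve this closeness. So the law of $\theta^\sharp$ given $\mathcal H_t$ approaches the standard Gaussian in total variation. A conditional maximal coupling, using fresh randomness, provides $\theta'_t$.

*Step 5: conclusion.* Consider an observer who builds a record $Y'$ recursively, evaluating all public functions at that record. If $\hat f_t(Y'_{<t})\le\eta$, the observer receives $\mathcal H_{t+1}$ and sets $Y'_t=Y_t$. Otherwise it receives only $C_t\Theta_t\theta'$ and computes $Y'_t$ from (20). Then $Y'=Y$ with probability tending to one.

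Let $V_{t+1}=W_t$ in the first case and $V_{t+1}=V_t+O_t$ in the second. By induction, given the observer's information at time $t$, the vector $\theta'$ is Gaussian with covariance $I-P_{V_t}$. By (5), $a_t+L_tX_t$ equals $L_t\Theta_t\theta'$ plus a vector known to the observer, up to $o(1)$ in probability.

Anderson's inequality [1] says that shifting a centered Gaussian stochastically increases its norm. Apply it to the quadratic loss truncated at a fixed level. Then let $N$, and afterwards the level, tend to infinity. This gives

$$
\sum_t\tfrac12\mathbb E\|a_t+L_tX_t\|^2_{\bar M_t}\ge\mathbb Ev(V)-o(1).
$$

Together with (3) and (18), it yields $\liminf\mathcal E\ge\mathcal V^c\big(\tau'(1-4\eta)(1-\eta)\big)$ for every $0\le\tau'<\tau$. Let $\eta\downarrow0$ and $\tau'\uparrow\tau$.

If $\tau=0$, then (19) still holds, including for $j=0$. With conditional independence it gives $a_t-\mathbb E[a_t\mid\mathcal H_t]\to0$ in $L^2$. Conditioning on $\mathcal H_t$ then yields the bound $\mathcal V^c(0)$, as in Theorem 5. $\square$

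## 5 Gaussian, Exploratory and Classical Solutions

Define

$$
\tau_c=2\max_{V\ne V^\circ}\frac{v(V^\circ)-v(V)}{\sum_tr_t}\quad\text{(Regime I)},\qquad \tau_c=2\max_{V\ne V^\circ}\frac{v(V^\circ)-v(V)}{\#\{t:r_t>0\}}\quad\text{(Regime II)},
$$

with $\tau_c=0$ if $V^\circ$ is the only plan. The *value of the hidden information* is $\Delta=v(V^\circ)-\mathcal V(0)$. Note that $\tau_c>0$ exactly when $\Delta>0$.

**Corollary 8 (Critical Temperature).** *Let Assumptions 1–4 hold.*

*(i) The Gaussian mean field policy satisfies $\mathcal E-\mathcal E^*\to0$ if and only if $\tau\ge\tau_c$.*

*(ii) In Regime I with $\tau>0$, all policies with $\bar\delta=o(\ln N)$ satisfy $\liminf\mathcal E\ge v(V^\circ)$.*

*(iii) Let $T=1$, and let $\gamma_1,\gamma_2,\dots$ be the eigenvalues of the quadratic form $\Lambda_1$ restricted to $W_0\cap O_0^\perp$. Then*

$$
\mathcal V(\tau)=\mathcal V(0)+\sum_j\min\{\gamma_j,\tau/2\},\qquad \mathcal V^c(\tau)=\mathcal V(0)+\min\Big\{\sum_j\gamma_j,\ \tau/2\Big\}.
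$$

*Proof.* Part (i) follows from Theorems 5 and 7, because $V^\circ$ minimizes (6) exactly when $\tau\ge\tau_c$. In part (ii), (17) forces $\dim V_T=mT$ almost surely for the limiting plan. Hence $V=V^\circ$, and (15) applies. In part (iii), the best $r$ additional directions are eigenvectors for the $r$ largest eigenvalues. $\square$

**Observation 1.** Part (ii) covers Gaussian distributions with covariance $\lambda_k(M^{k,N}_t)^{-1}$ and arbitrary nonlinear means. In Regime I with $0<\tau<\tau_c$, no choice of the mean makes such a distribution asymptotically optimal.

**Corollary 9 (Order of Limits).** *Let Assumptions 1–3 hold, with a common temperature $\lambda$ and with $\Delta>0$. Let $j_\sigma(N,\lambda)=\inf J/N$. For every $\epsilon>0$ and every sufficiently small fixed $\sigma>0$,*

$$
\liminf_{\lambda\to0}\,\liminf_{N\to\infty}\,j_\sigma(N,\lambda)\ \ge\ \limsup_{N\to\infty}\,\limsup_{\lambda\to0}\,j_\sigma(N,\lambda)+(\Delta-\epsilon)\sigma^2 .
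$$

*Proof.* We have $j_\sigma=J^\circ/N+\sigma^2\mathcal E^*$. The constants in the proof of Lemma 1 give $J^\circ/N=j^\circ_\sigma+O(1/N)+O(\lambda\ln(1/\lambda))$, with $j^\circ_\sigma$ independent of $N$ and $\lambda$. So it suffices to compare the iterated limits of $\mathcal E^*$.

Take any sequence $\sigma_j\to0$. To approximate the left limit, choose $\lambda_j$ small and then $N_j$ large, so that Regime II holds with $\tau=\infty$. To approximate the right limit, choose $N_j$ large and then $\lambda_j$ small, so that Regime II holds with $\tau=0$. By Theorem 7, the two iterated limits of $\mathcal E^*$ tend to $v(V^\circ)$ and $\mathcal V(0)$, respectively. $\square$

**Example.** Take scalar states and actions, $T=1$, and two sub-populations of equal size. Let $A_1=1$, $A_2=-1$, $H_k=0$ and $B_k=D_k=Q_k=R_k=\psi_k=1$. Then $G^k_0=3A_k/5$, so the average action reveals $\zeta^1_0-\zeta^2_0$. At the last step,

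$$
\tfrac12\|L_1X\|^2_{\bar M_1}=\tfrac18\big((X^1-X^2)/2\big)^2 .
$$

In $\Theta_1\zeta$, the initial noise contributes $\frac25(\zeta^1_0+\zeta^2_0)/\sqrt2$ to $(X^1-X^2)/2$. This direction is hidden, and $\gamma_1=\Delta=1/50$. The critical temperature is therefore $1/(25N\ln N)$ in Regime I and $\sigma^2/(25\ln N)$ in Regime II.

## 6 Concluding Remarks

When the average action is public, entropy regularization does more than generate exploration: it sets the price of communication. In both regimes the Gaussian mean field policy is asymptotically optimal above the critical temperature. Below it, the agents do better by narrowing their distributions together and using the average as a channel. Without common noise the gain is of order $1/N$ per agent. With a small fixed common noise and $\Delta>0$, it persists as $N\to\infty$.

The results concern the social optimum and require exact observation of the average action. They do not cover Nash equilibria for the individual costs, common noise that is not small, or the intermediate scalings $\sigma=N^{-a}$ with $0<a<\frac12$.
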